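# Exact Rates of Convergence of Gaussian Process-Based Search in Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

The Gaussian process-based search (GPS) algorithm of Sun, Hong, and Hu (2014) solves discrete optimization-via-simulation (DOvS) problems on a finite set. Its estimate of the optimal value is known to converge with probability 1, but no rate accompanies this guarantee. In this paper we determine the rate for the original algorithm, run with exact sampling and a truncation level below all true means. For light-tailed outputs and $\epsilon$ smaller than the optimality gap, the probability of an error larger than $\epsilon$ in or after iteration $k$ is $k^{-\gamma+o(1)}$, and we give a formula for $\gamma\in(0,\infty]$. With only finite variances it is $O(1/\log k)$, and the power of the logarithm cannot be improved. Along sample paths the error obeys the law of the iterated logarithm if the optimum is unique. This law fails when noisy optimal solutions are tied, and under slightly more than two moments we replace it by an exact integral test. Finally, we show that a growing variance floor restores the law of the iterated logarithm and, for light-tailed outputs, attains any prescribed subexponential error probability.

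*Subject classifications*: optimization-via-simulation; Gaussian process-based search; rate of convergence.

## 1. Introduction

Random search is a standard way to optimize a simulated system over integer decision variables. Its usual theoretical guarantee is global convergence: the estimated optimal value tends to the true one as the simulation effort grows. This guarantee does not say how accurate the estimate is after $k$ iterations, or how these errors depend on the parameters of the algorithm.

Sun et al. (2014) proposed the GPS algorithm, which samples each solution in proportion to its probability, under a fitted Gaussian process, of beating the sample-best value $\hat g_k^*$. Their main result (Theorem 1) states that $\hat g_k^*$ converges to the optimal value $g^*$ with probability 1 (w.p.1). Later work related to ours falls into two groups.

The first group concerns continuous problems. Sun et al. (2018) proved global convergence of a continuous version of GPS. Wang et al. (2025) obtained convergence and a rate bound for a class of Gaussian process-based searches with known noise variances and sampling distributions bounded from below. Chia and Glynn (2013) found exact rates for nonadaptive random search. These results do not cover the original algorithm, which estimates its variances and lets sampling probabilities tend to zero.

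The second group concerns adaptive sampling from finitely many alternatives. Once all solutions have been visited, GPS resembles the randomized bandit rules of Honda and Takemura (2011) and Bian and Jun (2022). For Thompson sampling, Fan and Glynn (2022) proved a strong law for the effort spent on inferior alternatives, and Han (2026) found the limiting distribution of the effort spent on tied optimal ones. Fan and Glynn (2025) showed that early underestimation of the best alternative produces polynomial regret tails; see also Panda and Agrawal (2026). Wu and Zhou (2018) showed that common ranking-and-selection procedures can have polynomial error probabilities. These papers study regret, selection, or limits in distribution for other algorithms. To our knowledge, no rate for $\hat g_k^*$ under the original GPS algorithm has been published.

In this paper we sharpen the theorem of Sun et al. (2014) in three ways.

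- **Error probability.** Their theorem says that $P_k(\epsilon)=\Pr\{\sup_{j\ge k}|\hat g_j^*-g^*|>\epsilon\}$ tends to zero. With finite variances we prove $P_k(\epsilon)=O(1/\log k)$, with the best possible power (Theorem 1). With light tails and $\epsilon$ below the optimality gap, we find the exact polynomial exponent (Theorem 2). Besides underestimation of the optimum, the exponent reflects a second mechanism, in which a neglected solution later overshoots $g^*$.
- **Sample paths.** With finite variances and a unique optimum, $\hat g_k^*$ satisfies the law of the iterated logarithm (LIL) and the central limit theorem (Theorem 3). With tied optima that are not all deterministic and have slightly more than two moments, we prove an integral test (Theorem 4). The peaks of the error then exceed $k^{-1/2}$ by a power of $\log k$.
- **Design.** Both losses are governed by the floor placed under the sample variances. A growing floor restores the LIL for ties. For light tails it also attains any prescribed subexponential error probability (Theorem 5).

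All results are asymptotic in $k$ for a fixed problem. We describe the algorithm and its basic properties in §2. Error probabilities are studied in §3, sample paths in §4, and the growing floor in §5. We conclude in §6 and prove two Brownian estimates in the appendices.

## 2. GPS Algorithm and Its Sampling Distribution

We consider the problem $\max_{x\in\Theta}g(x)$, where $g(x)=\mathrm E[G(x)]$, $N=|\Theta|<\infty$, and $\sigma^2(x)=\mathrm{Var}[G(x)]<\infty$. All simulation observations are independent. Let $\Theta^*$ be the set of optimal solutions, and assume that $\Theta^*\ne\Theta$. We call the other solutions *inferior*.

### 2.1. The Algorithm

The parameters are positive integers $r$ and $s$, a variance floor $\sigma_0^2>0$, and a truncation level $\underline M$. We assume throughout that $\underline M<\min_x g(x)$. Some restriction of this kind is necessary, because $\hat g_k^*\ge\underline M$.

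Iteration $k$ draws $s$ solutions independently from a distribution $f_k$, with $f_0$ uniform. Each member of the set $S_k$ of distinct draws is *visited*, that is, given $r$ new observations. Let $m_k(x)$ be the number of visits to $x$ through iteration $k$. Let $\mu_m(x)$ and $V_m(x)$ be the sample mean and sample variance of the first $rm$ observations at $x$, with $V_m=0$ if $rm=1$. Then
$$\hat g_k^*=\max_{x:\,m_k(x)\ge1}\ \mu_{m_k(x)}(x)\vee\underline M,$$
and the sample-best solution $\hat x_k^*$ is any maximizer.

The next distribution $f_{k+1}$ is proportional to $p_k(x)=\Pr^*\{Y_k(x)>\hat g_k^*\}$, where $Y_k$ is the fitted Gaussian process and $\Pr^*$ is its law. Let $\bar\Phi$ be the standard normal tail. By Proposition 1 of Sun et al. (2014), a visited solution has
$$p_k(x)=\bar\Phi\big(z_{m_k(x)}(x;\hat g_k^*)\big),\qquad z_m(x;c)=\frac{\sqrt{rm}\,\big(c-(\mu_m(x)\vee\underline M)\big)^+}{\sqrt{V_m(x)\vee\sigma_0^2}}.\tag{1}$$
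For unvisited solutions we use only the following property, which is assumed throughout. Their Propositions 1 and 2 establish it under the hypotheses of their convergence theorem.

**Condition 1.** For unvisited $x$, $Y_k(x)$ is normal with mean in $[\underline M,\hat g_k^*]$ and variance bounded below by a positive constant.

We regard all observations $G_i(x)$ as generated in advance. Let $\mathcal F_k$ be generated by all of them, used or not, and by the random choices of the algorithm through iteration $k$. Put
$$q_k(x)=\Pr\{x\in S_{k+1}\mid\mathcal F_k\}=1-(1-f_{k+1}(x))^s.$$
Because $p_k(x)\le p_k(\hat x_k^*)=1/2$,
$$2p_k(x)/N\le q_k(x)\le 2s\,p_k(x),\qquad q_k(\hat x_k^*)\ge 1/N.\tag{2}$$

We write $\ell_k=\log\log k$, $\delta_k=\sqrt{\ell_k/k}$, and
$$\rho(x)=\frac{\sigma^2(x)}{\sigma^2(x)\vee\sigma_0^2},\qquad \rho=\max_{x\in\Theta^*}\rho(x).$$
The letters $b$ and $C$ denote positive finite constants that may change from line to line. In statements that hold w.p.1 they may depend on the sample path.

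### 2.2. Properties of the Sampling Distribution

Let $J(x,M,a)$ be the number of iterations $j\ge0$ in which $m_j(x)\le M$ and $q_j(x)\ge a$.

**Lemma 1.** *(i) For $M\ge0$ and $0<a\le1$, $\Pr\{J(x,M,a)\ge t\mid\mathcal F_0\}\le2^{M+1}e^{-at/2}$.*

*(ii) W.p.1, $J(x,M,a)\le Ca^{-1}(M+\log(1/a))$ simultaneously for all $M\ge1$ and $0<a\le1$.*

*(iii) If $w_j$ is $\mathcal F_j$-measurable and $w_j=O(j^{1/4})$ w.p.1, then $\sum_{j<k}w_j(1\{x\in S_{j+1}\}-q_j(x))=o(k)$ w.p.1.*

**Proof.** Let $I_j$ indicate that iteration $j$ is counted by $J$, and let $\xi_j=1\{x\in S_{j+1}\}$. Then $\mathrm E[2^{-I_j\xi_j}\mid\mathcal F_j]\le e^{-aI_j/2}$, so $\prod_{j<k}2^{-I_j\xi_j}e^{aI_j/2}$ is a supermartingale. Since $\sum_jI_j\xi_j\le M+1$, we obtain $\mathrm E[e^{aJ/2}\mid\mathcal F_0]\le2^{M+1}$. This proves (i).

For positive integers $M$ and $i$, take $a=1/i$ and $t=4i(M+\log i)$. The bounds $2^{M+1}e^{-2M}i^{-2}$ are summable over $(M,i)$. The Borel–Cantelli lemma, the finiteness of each $J$, and monotonicity in $M$ and $a$ give (ii).

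The martingale series $\sum_jw_j(\xi_j-q_j(x))/(j+1)$ has summable conditional variances, so it converges w.p.1. Kronecker's lemma gives (iii). □

**Lemma 2.** *The following statements hold w.p.1.*

*(i) $m_k(x)\to\infty$ for all $x$. Hence $\hat g_k^*=\max_{x\in\Theta^*}\mu_{m_k(x)}(x)$ for large $k$.*

*(ii) For every $M\ge1$, at most $CM$ iterations $j$ have $m_j(\hat x_j^*)\le M$. For large $k$, at least $k/2$ iterations $j<k$ satisfy $\hat g_j^*\le g^*+C\delta_k$. We call these iterations $k$-regular.*

*(iii) For inferior $x$, $rm_k(x)/\log k\to2(\sigma^2(x)\vee\sigma_0^2)/(g^*-g(x))^2$.*

*(iv) For large $k$, $\hat g_k^*\ge g^*-C\delta_k$.*

*(v) For $x\in\Theta^*$ and $\eta>0$, $m_k(x)\ge k(\log k)^{-\rho-\eta}$ for large $k$.*

**Proof.** (i) The sample means are bounded along the sample path. By (1), (2), and Condition 1, for each $M$ there is $a>0$ such that $q_j(x)\ge a$ whenever $m_j(x)\le M$. By Lemma 1 this happens finitely often. The second claim follows from the strong law.

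(ii) By (2), the number in question is at most $\sum_xJ(x,M,1/N)\le CM$. Take $M=k/(2C)$ and apply the LIL to the sample-best solution in the remaining iterations.

(iii) By (i), (1), and (2), $-\log q_j(x)\sim d\,m_j(x)$, where $d=r(g^*-g(x))^2/[2(\sigma^2(x)\vee\sigma_0^2)]$. Fix a small $\eta>0$. If $d\,m_k(x)\le(1-2\eta)\log k$ for a large $k$, then $q_j(x)\ge k^{\eta-1}$ for all $j<k$. Lemma 1(ii) then gives $k=O(k^{1-\eta}\log k)$, which is impossible. Conversely, $\Pr\{x\in S_{j+1},\,q_j(x)\le j^{-1-\eta}\}$ is summable. Thus all but finitely many visits follow an iteration $j$ with $d\,m_j(x)\le(1+2\eta)\log j$.

(iv) By (iii), some optimal solution has $m_k(x)\ge k/(2N)$. Apply the LIL to it.

(v) The LIL gives
$$\max_{m\le k+1}z_m(x;g^*)\le(\sqrt{2\rho}+o(1))\sqrt{\ell_k}.\tag{3}$$
Suppose that $m_k(x)\le M=k(\log k)^{-\rho-\eta}$. Raising the level from $g^*$ to $g^*+C\delta_k$ adds only $O(\sqrt M\delta_k)=o(1)$ to $z_m$ for $m\le M$. Thus $q_j(x)\ge(\log k)^{-\rho-\eta/2}$ in every $k$-regular iteration. Lemma 1(ii) gives $k/2=O(k(\log k)^{-\eta/2})$, which fails for large $k$. □

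Part (i) recovers the theorem of Sun et al. (2014). Part (iii) is the GPS analogue of the strong law of Fan and Glynn (2022).

## 3. Error Probability of GPS Algorithm

In this section all constants are deterministic.

### 3.1. Outputs with Finite Variances

**Lemma 3.** *Let $0<a\le1/N$. Suppose that $q_j(x)\ge a$ whenever $k/2\le j\le k$, $m_j(x)\le M$, and $\hat g_j^*\le g^*+\epsilon$. Then*
$$P_k(\epsilon)\le\sum_x\Pr\Big\{\sup_{m>M}|\mu_m(x)-g(x)|>\epsilon\Big\}+N2^{M+1}e^{-ak/(4N)}.$$

**Proof.** Exclude the events in the sum. An error in or after iteration $k$ then requires $m_k(x)\le M$ for some $x$. In each iteration $j\in[k/2,k]$ there are two possibilities. Either $m_j(\hat x_j^*)\le M$, and $j$ is counted by $J(\hat x_j^*,M,a)$; or $\hat g_j^*\le g^*+\epsilon$, and $j$ is counted by $J(x,M,a)$. Hence some solution has $J\ge k/(2N)$, and Lemma 1(i) applies. □

**Theorem 1.** *For every $\epsilon>0$, $P_k(\epsilon)=O(1/\log k)$. If an inferior solution $x$ has $\Pr\{G(x)>u\}\sim u^{-\alpha}$ for some $\alpha>2$, then $P_k(\epsilon)\ge b(\log k)^{1-\alpha}$ for large $k$.*

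**Proof.** For $c\le g^*+\epsilon$ we have $z_m(x;c)^2\le rm(g^*+\epsilon-\underline M)^2/\sigma_0^2$. So Lemma 3 applies for large $k$, with $a=k^{-1/2}$ and $M$ a small multiple of $\log k$. The maximal inequality for the reverse martingale $\mu_m(x)$ bounds each term of the sum by $\sigma^2(x)/(rM\epsilon^2)$. This proves the first claim.

For the second, sum $G_i(x)-g^*-\epsilon$ over the observations used through iteration $k$. By Lemma 2(iii), for a suitable constant $B$ this sum exceeds $-B\log k$ with probability tending to 1. The next $n=r\lceil\log k\rceil$ terms are independent of that event, and they are eventually used. Their sum exceeds $B\log k$ if exactly one of them exceeds $Cn$, with $C$ large, and the others average at least $g(x)-g^*-\epsilon-1$. This has probability at least $bn^{1-\alpha}$. □

### 3.2. Light-Tailed Outputs

We call the outputs *light-tailed* if $\mathrm E[e^{\lambda|G(x)|}]<\infty$ for some $\lambda>0$ and all $x$. Assume this, and fix $\epsilon>0$. The exponent is built from three quantities.

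The first is the cost of an atypical sample. Let $X_m(x)=(\mu_m(x),(1-1/(rm))V_m(x))$ and, for $v\ge0$,
$$I_x(\mu,v)=\sup_{a_1,a_2\in\mathbb R}\big\{a_1\mu+a_2(\mu^2+v)-\log\mathrm E[e^{a_1G(x)+a_2G(x)^2}]\big\}.$$
By Cramér's theorem, $X_m(x)$ satisfies the large deviations lower bound for open sets and the upper bound for compact sets, with speed $rm$ and rate $I_x$. No exponential moment of $G(x)^2$ is needed (Dembo and Zeitouni 1998, Corollary 6.1.6).

The second measures how strongly such a sample discourages further visits:
$$D_c(\mu,v)=\frac{\big[(c-(\mu\vee\underline M))^+\big]^2}{2(v\vee\sigma_0^2)}.$$
For $c\le g^*+1$ this function is bounded, continuous, and uniformly Lipschitz in $c$. Moreover, uniformly over $m$ and sample paths,
$$z_m(x;c)^2/2=rm\,D_c(X_m(x))+O(1).\tag{4}$$

The third is the cost of overshooting, $\lambda_x=\sup\{\lambda\ge0:\mathrm E[e^{\lambda(G(x)-g^*-\epsilon)}]\le1\}$. It is infinite exactly when $G(x)\le g^*+\epsilon$ w.p.1. When it is finite, the classical Cramér–Lundberg estimates give
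$$\Psi_x(u):=\Pr\Big\{\sup_m\sum_{i\le rm}(G_i(x)-g^*-\epsilon)>u\Big\}\le e^{-\lambda_xu},\qquad \lim_{u\to\infty}\frac{\log\Psi_x(u)}u=-\lambda_x.\tag{5}$$
Indeed, the inequality is the maximal inequality for the exponential supermartingale. The limit follows from Cramér's lower bound at time about $u/y$ and the duality relation $\inf_{y>0}\Lambda^*(y)/y=\lambda_x$, where $\Lambda^*$ is the rate function of a summand.

For $\underline M<c\le g^*$, define
$$\Gamma_x(c,\lambda)=\inf_{\mu<c,\ v\ge0}\frac{I_x(\mu,v)+\lambda(g^*+\epsilon-\mu)}{D_c(\mu,v)},\qquad\Gamma_x(c,\infty)=\infty.$$

**Lemma 4.** *For $\underline M<c\le g^*$, $0\le\lambda<\infty$, and $B>0$,*
$$\limsup_{y\to\infty}\frac1y\log\sum_{m\le By}\mathrm E\big[e^{-\lambda rm(g^*+\epsilon-\mu_m(x))};\ rmD_c(X_m(x))\ge y\big]\le-\Gamma_x(c,\lambda).$$

**Proof.** Fix $d>0$. The closed set $\{D_c\ge d\}$ lies in $\{\mu\le c,\ v\le\bar v\}$, where $\bar v=(c-\underline M)^2/(2d)$. On this set the integrand is at most 1.

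If $X_m(x)$ lies in this set and $\mu_m(x)<-R$, then by Chebyshev's inequality at least half of the observations are at most $-R+\sqrt{2\bar v}$. This has probability at most $(4\Pr\{G(x)\le-R+\sqrt{2\bar v}\})^{rm/2}$, whose exponential rate tends to infinity with $R$.

The part of the set with $\mu\ge-R$ is compact. Cut it into thin closed strips in $\mu$ and apply Cramér's upper bound to each. Letting the width tend to zero and $R\to\infty$, we obtain
$$\limsup_{m\to\infty}\frac1{rm}\log\mathrm E\big[e^{-\lambda rm(g^*+\epsilon-\mu_m(x))};\,D_c(X_m(x))\ge d\big]\le-d\,\Gamma_x(c,\lambda).$$
In each nonzero term of the sum, $d=y/(rm)$ belongs to the compact interval $[1/(rB),\sup D_c]$. Round $d$ down to a finite grid, add the $O(y)$ terms, and refine the grid. □

Let $g'=\max_{x\notin\Theta^*}g(x)$ and $g_{-x}=\max_{x'\ne x}g(x')$.

**Theorem 2.** *Suppose that the outputs are light-tailed and $0<\epsilon<g^*-g'$. Then*
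$$\lim_{k\to\infty}\frac{-\log P_k(\epsilon)}{\log k}=\gamma:=\min\Big\{\sum_{x\in\Theta^*}\Gamma_x(g',0),\ \min_{x\in\Theta}\Gamma_x(g_{-x},\lambda_x)\Big\}\in(0,\infty].$$

**Proof.** *Upper bound on $P_k(\epsilon)$.* Fix $B>0$ and a small $\eta>0$, and let $M=(\log k)^2$. We exclude the events that, for some $x$,

- $|\mu_m(x)-g(x)|>\epsilon$ for some $m>B\log k$;
- $|\mu_m(x)-g(x)|>\eta$ for some $m>M$;
- $J(x,M,k^{\eta-1})\ge k/N$.

By Chernoff's bound, the first has probability $O(k^{-bB})$, where $b$ does not depend on $B$ or $\eta$. By Chernoff's bound and Lemma 1(i), the other two have probability smaller than every power of $1/k$.

There is now an iteration $j<k$ in which every $x$ with $m_j(x)\le M$ has $q_j(x)<k^{\eta-1}$. For large $k$, (2) forces $m_j(\hat x_j^*)>M$. Hence $\hat g_j^*\le g(\hat x_j^*)+\eta$, and Condition 1 forces every solution to have been visited.

Suppose that $m=m_j(x)\le B\log k$ and $g(\hat x_j^*)\le c\le g^*$. Then $\bar\Phi(z_m(x;c+\eta))\le Nk^{\eta-1}$. By (4) and the Lipschitz property of $D_c$,
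$$rmD_c(X_m(x))\ge y:=(1-C_B\eta)\log k,\tag{6}$$
where $C_B$ does not depend on $\eta$.

If $\hat g_i^*<g^*-\epsilon$ for some $i\ge k$, every optimal $x$ has $m_j(x)\le m_i(x)\le B\log k$. Then $\hat x_j^*$ is inferior, and every optimal $x$ satisfies (6) with $c=g'$ for some $m\le B\log k$. These events depend on different observation sequences and are independent. Lemma 4 with $\lambda=0$ shows that their intersection has exponent at least $(1-C_B\eta)\sum_{x\in\Theta^*}\Gamma_x(g',0)$.

If $\hat g_i^*>g^*+\epsilon$ for some $i\ge k$, then $x=\hat x_i^*$ has $\lambda_x<\infty$ and $m_j(x)\le m_i(x)\le B\log k$. So $x\ne\hat x_j^*$, and (6) holds with $c=g_{-x}$ for some $m\le B\log k$. In addition, a later sample mean of $x$ exceeds $g^*+\epsilon$. For fixed $m$, given the first $rm$ observations, (5) bounds the probability of this by $e^{-\lambda_xrm(g^*+\epsilon-\mu_m(x))}$. Lemma 4 gives an exponent of at least $(1-C_B\eta)\Gamma_x(g_{-x},\lambda_x)$.

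The lower limit in the theorem is therefore at least $\min\{bB,(1-C_B\eta)\gamma\}$. Let $\eta\to0$ and then $B\to\infty$.

*Lower bound on $P_k(\epsilon)$.* Let $\mathcal A$ be $\Theta^*$ or a singleton. Let $x'$ maximize $g$ outside $\mathcal A$, and put $c=g(x')$. For each $x\in\mathcal A$, choose $\xi_x=(\mu_x,v_x)$ with $\mu_x<c$ and $I_x(\xi_x)<\infty$. If this is impossible, the corresponding term of $\gamma$ is infinite and needs no lower bound.

Given $\eta>0$, choose $\eta'>0$ and neighborhoods $U_x$ of $\xi_x$ on which $D_{c-\eta'}\ge D_c(\xi_x)/(1+\eta)$ and $\mu>\mu_x-\eta$. Set
$$m_x=\big\lceil(1+\eta)^2\log k/(rD_c(\xi_x))\big\rceil.$$
Let $\mathcal E$ be the event that

- $x'\in S_0$ and $\inf_m\mu_m(x')\ge c-\eta'$;
- $\mu_m(x)<g^*-\epsilon$ for all inferior $x\notin\mathcal A$ and all $m>\bar m$.

A random walk with positive drift stays nonnegative with positive probability. Hence $\Pr\{\mathcal E\}>0$ for a large fixed $\bar m$. The event $\mathcal E$ does not depend on $k$ and is independent of the observations in $\mathcal A$. The events $\{X_{m_x}(x)\in U_x\}$, $x\in\mathcal A$, are independent, with probabilities at least $\exp\{-rm_x(I_x(\xi_x)+o(1))\}$.

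All these events belong to $\mathcal F_0$. On their intersection, $\hat g_j^*\ge c-\eta'$ for all $j$. By (2) and (4), $q_j(x)=O(k^{-1-\eta})$ whenever $m_j(x)=m_x$. Thus, given $\mathcal F_0$, with probability $1-O(k^{-\eta})$,
$$m_{2k}(x)\le m_x\quad\text{for all }x\in\mathcal A.\tag{7}$$

Take $\mathcal A=\Theta^*$. By Lemma 1(i) with $a=1/N$, with conditional probability tending uniformly to 1, some $j\in[k,2k]$ has $m_j(\hat x_j^*)>(\log k)^2$. By (7) this solution is inferior, so $\hat g_j^*<g^*-\epsilon$. The upper limit in the theorem is therefore at most $(1+\eta)^2\sum_{x\in\Theta^*}I_x(\xi_x)/D_c(\xi_x)$.

Take $\mathcal A=\{x\}$ with $\lambda_x<\infty$. Require also that the random walk in (5), formed from the observations after the first $rm_x$, exceeds $rm_x(g^*+\epsilon-\mu_x+\eta)$. Then $\mu_m(x)>g^*+\epsilon$ for some $m>m_x$. By Lemma 2(i) this visit takes place, and by (7) it does so after iteration $2k$. By (5), the upper limit is at most
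$$(1+\eta)^2\,\frac{I_x(\xi_x)+\lambda_x(g^*+\epsilon-\mu_x+\eta)}{D_c(\xi_x)}.$$
Let $\eta\to0$ and optimize over the $\xi_x$ in both cases. This proves the limit.

Finally, Lemma 3, with the parameters used for Theorem 1 and with Chernoff's bound, gives $P_k(\epsilon)=O(k^{-b})$. Hence $\gamma>0$. □

The first term of $\gamma$ has the ratio form that Fan and Glynn (2025) found for regret tails, and it comes from the underestimation mechanism they identified. The second term comes from overshooting. The next example shows that it can be the smaller one.

### 3.3. An Example with Normal Outputs

**Corollary 1.** *Suppose that the outputs are normal with positive variances and $0<\epsilon<g^*-g'$. Then $\gamma\ge\sigma_0^2/\max_x\sigma^2(x)$, and $\gamma$ tends to this bound as $\underline M\to-\infty$.*

**Proof.** Here $\lambda_x=2(g^*+\epsilon-g(x))/\sigma^2(x)$ and
$$I_x(\mu,v)=\frac{(\mu-g(x))^2}{2\sigma^2(x)}+\frac12\Big(\frac v{\sigma^2(x)}-1-\log\frac v{\sigma^2(x)}\Big).$$
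In each $\Gamma_x$ that appears in $\gamma$, the numerator is $(c'-\mu)^2/(2\sigma^2(x))$ plus the nonnegative term in $v$. The constant $c'$ equals $g^*$ in the first term of $\gamma$ and $2(g^*+\epsilon)-g(x)$ in the second, so $c'\ge c$. Since $D_c\le(c-\mu)^2/(2\sigma_0^2)$, we have $\Gamma_x\ge\sigma_0^2/\sigma^2(x)$. The choice $(\mu,v)=(\underline M,\sigma_0^2)$ attains this bound in the limit. □

Sun et al. (2014) suggest a small $\sigma_0^2$ and a very negative $\underline M$. In that regime the exponent is small, and it is set by the noisiest solution, however poor its mean. The last iteration with an error above $\epsilon$ has finite expectation if $\sigma_0^2>\max_x\sigma^2(x)$. It has infinite expectation if $\sigma_0^2<\max_x\sigma^2(x)$ and $\underline M$ is sufficiently negative.

## 4. Almost Sure Rate of GPS Algorithm

### 4.1. A General Bound and Problems with a Unique Optimum

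**Theorem 3.** *For every $\eta>0$, $|\hat g_k^*-g^*|=o(k^{-1/2}(\log k)^{\rho/2+\eta})$ w.p.1. If $\Theta^*=\{x^*\}$, then $\sqrt{rk}(\hat g_k^*-g^*)\Rightarrow\mathcal N(0,\sigma^2(x^*))$ and*
$$\limsup_{k\to\infty}\sqrt{rk/(2\ell_k)}\,|\hat g_k^*-g^*|=\sigma(x^*)\quad\text{w.p.1}.$$

**Proof.** The first claim follows from Lemma 2(i), Lemma 2(v), and the LIL. If the optimum is unique, Lemma 2(iii) gives $m_k(x^*)=k-O(\log k)$, and this count passes through every large integer. Apply Anscombe's theorem and the LIL to $\mu_{m_k(x^*)}(x^*)$. □

### 4.2. Problems with Multiple Optima

When optimal solutions are tied, one of them may have a run of poor observations and be neglected for a long time. Its sample mean may later rise above $g^*$ while it still rests on far fewer than $k$ observations. We quantify both the delay and the recovery.

Assume that $\rho>0$, and let
$$\pi(L)=L^{-1/\rho}(\log L)^{(\rho-3)/(2\rho)},\qquad\psi(z)=1/\bar\Phi(z^+).$$
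For $z\ge0$, the usual bounds on Mills' ratio give $\psi(z)\asymp(1+z)e^{z^2/2}$ and $(\log\psi)'(z)\le1+z$. For a standard Brownian motion $W$, put
$$Z(t)=-W(t)/\sqrt t,\qquad A(t)=\int_0^t\psi(\sqrt\rho\,Z(u))\,du.$$
The integral is finite by the LIL at zero. The following propositions are proved in the appendices.

**Proposition 1.** *For all $K>0$ and $L\ge e$,*
$$\Pr\big\{W(t)/t>\sqrt{L/K}\text{ for some }t\text{ with }A(t)\ge K\big\}\le C\pi(L).$$

**Proposition 2.** *Let $L(t)$ be continuous and nondecreasing, with $(\log t)^{\rho/2}\le L(t)\le(\log t)^{2\rho}$ for large $t$ and $\int^\infty\pi(L(t))\,dt/t=\infty$. For large $t$, let $\varphi=\varphi(t)$ be the larger root of $e^{\rho\varphi^2/2}=\varphi^3L(t^2)$. Then there are random times $t_n\to\infty$, determined by $W$, such that w.p.1 each $t=t_n$ satisfies*
$$A(2t)-A(t)\ge b\,t\varphi^2L(t^2),\qquad W(\lceil t\varphi^2\rceil)\ge\varphi\sqrt t.\tag{8}$$

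Suppose now that $\mathrm E|G(x)|^{2+\theta}<\infty$ for some $\theta\in(0,1]$ and all $x\in\Theta^*$. By the strong approximation theorem of Major (1976), there are independent Brownian motions $W_x$, $x\in\Theta^*$, such that w.p.1
$$m(\mu_m(x)-g^*)=\sigma(x)r^{-1/2}W_x(m)+o(m^{1/(2+\theta)}).\tag{9}$$
We construct them independently of the random numbers that drive the search, and we include them in $\mathcal F_0$. Define $Z_x$ and $A_x$ as above, using $W_x$ and $\rho(x)$. The Marcinkiewicz–Zygmund law gives $V_m(x)=\sigma^2(x)+O(m^{-\beta})$ for some $\beta>0$. After decreasing $\beta$, we have w.p.1
$$z_m(x;g^*)=\big(\sqrt{\rho(x)}Z_x(t)\big)^++O(m^{-\beta})\quad\text{uniformly for }t\in[m,m+1].\tag{10}$$

Let $Q_j(x)=\psi(z_{m_j(x)}(x;g^*))\,q_j(x)$, with $Q_j(x)=0$ before the first visit. The next lemma relates $A_x(m)$ to the time needed for $m$ visits. Fan and Glynn (2022) and Han (2026) also study sample counts through such waiting times.

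**Lemma 5.** *Under the above moment assumption, for $x\in\Theta^*$, w.p.1*
$$A_x(m_k(x))=\sum_{j<k}Q_j(x)+o(k).\tag{11}$$
*Moreover, for large $k$, all $j<k$ with $m_j(x)\ge1$, all $h\ge0$, and $\zeta=h\sqrt{m_j(x)\ell_k}$,*
$$\hat g_j^*\ge g^*-h\ \Rightarrow\ Q_j(x)\le Ce^{C\zeta},\qquad \hat g_j^*\le g^*+h\ \Rightarrow\ Q_j(x)\ge be^{-C(\zeta+\zeta^2)}.\tag{12}$$

**Proof.** Let $w_m=\psi(z_m(x;g^*))$ and $w_0=0$. By (3), $w_m=O((\log m)^2)$. By (10) and the bound on $(\log\psi)'$, $w_m=A_x(m+1)-A_x(m)+o(1)$. Also,
$$\sum_{m<m_k(x)}w_m=\sum_{j<k}w_{m_j(x)}1\{x\in S_{j+1}\}.$$
Lemma 1(iii) now gives (11).

By (2), $Q_j(x)$ is within constant factors of $\psi(z_m(x;g^*))/\psi(z_m(x;\hat g_j^*))$, where $m=m_j(x)$. Moving the level by $h$ moves $z_m$ by at most $h\sqrt{rm}/\sigma_0$. The bound on $(\log\psi)'$ and (3) give (12). □

**Theorem 4.** *Suppose that $|\Theta^*|\ge2$, $\rho>0$, and $\mathrm E|G(x)|^{2+\theta}<\infty$ for some $\theta>0$ and all $x\in\Theta^*$. Let $L_k\ge e$ be nondecreasing. Then w.p.1*
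$$\limsup_{k\to\infty}\sqrt{\frac k{L_k}}\,|\hat g_k^*-g^*|=\begin{cases}0&\text{if }\sum_k\pi(L_k)/k<\infty,\\ \infty&\text{if }\sum_k\pi(L_k)/k=\infty.\end{cases}$$

**Proof.** *The series converges.* By monotonicity, $\pi(L_k)\log k$ is bounded, so $L_k\ge(\log k)^{\rho/2}$ for large $k$. Lemma 2(iv) therefore handles negative errors.

Fix $x\in\Theta^*$ with $\sigma(x)>0$. If $m_k(x)>k/\ell_k^2$, the LIL gives $|\mu_{m_k(x)}(x)-g^*|=O(\sqrt{\ell_k^3/k})=o(\sqrt{L_k/k})$. Otherwise, (12) gives $Q_j(x)\ge b$ in every $k$-regular iteration after the first visit, and (11) gives $A_x(m_k(x))\ge bk$.

Replacing $\rho(x)$ by $\rho$ only increases $A_x$, and $\sum_i\pi(L_{2^i})<\infty$. Proposition 1 and the Borel–Cantelli lemma thus show that w.p.1, for all rational $b,\eta>0$ and all large $i$,
$$A_x(t)\ge b2^i\quad\Rightarrow\quad W_x(t)/t\le\eta\sqrt{L_{2^i}/2^i}.$$
Apply this with $2^i\le k<2^{i+1}$ and $t=m_k(x)$. By Lemma 2(v), the remainder in (9) contributes $o(k^{-1/2})$ to the sample mean. Since $\eta$ is arbitrary, Lemma 2(i) completes this case.

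*The series diverges.* We proceed in three steps.

*Step 1: reductions.* Interpolate $L_k$ linearly. Divergence survives multiplication of $L$ by any constant, and hence by some nondecreasing factor that tends to infinity. It therefore suffices to prove that the upper limit is positive.

We may replace $L(t)$ by $L(t)\vee(\log t)^{\rho/2}$. If this changes $L$ at arbitrarily large $t$, the new integral up to such a $t$ is at least $b\,\pi((\log t)^{\rho/2})\log t$, so it still diverges. We may then replace $L(t)$ by $L(t)\wedge(\log t)^{2\rho}$. By Theorem 3, the iterations affected by this change cannot contribute to a positive upper limit.

Choose $x\in\Theta^*$ with $\rho(x)=\rho$, and apply Proposition 2 to $W_x$. Write $t=t_n$, $\ell=\log\log t$, and $K=\lfloor t/2\rfloor$.

*Step 2: another optimal solution keeps the sample-best value high.* We claim that w.p.1, along a subsequence of the $t_n$,
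$$\inf_{j\ge K}\hat g_j^*\ge g^*-o(\sqrt{\ell/t}).\tag{13}$$
Take $x'\in\Theta^*\setminus\{x\}$, let $u=t\sqrt{\log\ell}/\ell$, and define
$$R(u)=\sup_{v>0}\big\{Z_{x'}(v)^2-\tfrac18|\log(v/u)|\big\}.$$
For fixed $u$, this variable is finite by the LIL, and its law does not depend on $u$. The $t_n$ are independent of $W_{x'}$, so $R(u)$ has this law for every $n$. By Fatou's lemma, for each $y$ the event $R(u)\le y$ occurs for infinitely many $n$ with probability at least $\Pr\{R(1)\le y\}$. Hence w.p.1 there is a subsequence along which $R(u)$ is bounded. We restrict attention to it.

If $j$ is $K$-regular and $1\le m=m_j(x')\le u$, then (10) gives
$$z_m(x';\hat g_j^*)^2\le2Z_{x'}(m)^2+O(1+u\delta_K^2)\le\tfrac14\log(u/m)+O(\sqrt{\log\ell}).$$
Because $\psi(z)\le Ce^{z^2}$, we get $q_j(x')\ge(m/u)^{1/4}\ell^{-1/2}$ for large $n$. Apply Lemma 1(ii) to each range $2^{-i-1}u<m\le2^{-i}u$. The number of such iterations is at most
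$$C\sum_{0\le i\le\log_2u}2^{i/4}\ell^{1/2}(2^{-i}u+i+\log\ell)=O(\ell^{1/2}u)=o(t).$$
At least $K/2$ iterations are $K$-regular, so $m_K(x')>u$. For $m>u$, (9) and the bound on $R(u)$ give
$$|\mu_m(x')-g^*|\le C\sqrt{(1+\log(m/u))/m}\le C/\sqrt u=o(\sqrt{\ell/t}).$$
This proves (13).

*Step 3: delay and recovery.* Let $k_1,k_2,k_3$ be the iterations in which $x$ receives visits number $\lfloor t\rfloor$, $\lceil2t\rceil$, and $\lceil t\varphi^2\rceil$. Since $\varphi^2\asymp\ell$, Lemma 2(v) gives $K\le k_1\le k_2\le k_3\le t^2$ for large $n$. By (8) and (11),
$$b\,t\varphi^2L(t^2)\le\sum_{k_1\le j<k_2}Q_j(x)+o(k_2).$$
In this sum $m_j(x)\le2t$. For $j\ge t\ell^2$, Lemma 2(iv) and (12) give $Q_j(x)\le C$. For $j<t\ell^2$, (13) and (12) give $Q_j(x)\le e^{o(\ell)}$. The latter terms total $t(\log t)^{o(1)}$, which is negligible because $L(t^2)\ge(\log t)^{\rho/2}$. Consequently,
$$k_3\ge k_2\ge b\,t\varphi^2L(t^2)\ge b\,t\varphi^2L(k_3).$$
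By (8) and (9), $\hat g_{k_3}^*-g^*\ge b/(\varphi\sqrt t)\ge b\sqrt{L(k_3)/k_3}$. The upper limit is therefore positive. □

**Remark 1.** Taking $L_k=(\log k)^a$ with $0<a<\rho$ shows that the exponent $\rho/2$ in Theorem 3 is sharp. If some optimal solution has variance at least $\sigma_0^2$, then $\rho=1$ and the series is $\sum_k1/(kL_k\log L_k)$. For $L_k=\log k\,(\log\log\log k)^a$, the upper limit is then $0$ when $a>1$ and $\infty$ when $a\le1$.

## 5. GPS Algorithm with a Growing Variance Floor

Corollary 1 and Theorem 4 both favor a larger floor. We therefore replace $\sigma_0^2$ by $\nu_k$ when computing $p_k$, where the sequence $\nu_k$ is positive, nondecreasing, and concave, and
$$\nu_k/\log\log k\to\infty,\qquad \nu_k/k\to0.\tag{14}$$
The idea has precedents for bandits. Halder et al. (2025) inflate variances to stabilize Thompson sampling, and Fan and Glynn (2025) increase exploration to lighten regret tails. Lemma 1, Lemma 2(i)–(ii), and Lemma 3 remain valid with the same proofs.

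**Theorem 5.** *Suppose that the GPS algorithm uses such a floor, and let $\kappa=r[1-(1-1/|\Theta^*|)^s]$.*

*(i) W.p.1, $m_k(x)=o(k)$ for inferior $x$, $rm_k(x)\sim\kappa k$ for optimal $x$, and*
$$\limsup_{k\to\infty}\sqrt{\kappa k/(2\ell_k)}\,|\hat g_k^*-g^*|=\max_{x\in\Theta^*}\sigma(x).$$

*(ii) If the outputs are light-tailed, then $\nu_k^{-1}\log P_k(\epsilon)\to-\infty$ for every $\epsilon>0$.*

**Proof.** (i) Fix $\eta\in(0,1)$ and an inferior $x$. If $j\le k$ and $m_j(x)\ge\eta k$, then $z_{m_j(x)}(x;\hat g_j^*)^2\ge b\eta k/\nu_k\to\infty$. So $q_j(x)\to0$ uniformly over these iterations. Lemma 1(iii) with $w_j=1$ gives $m_k(x)\le\eta k+o(k)$. Hence $m_k(x)=o(k)$. By the same lemma and (2), $\sum_{j<k}p_j(x)=o(k)$.

By Lemma 2(ii), all but $C\eta k$ iterations $j<k$ have $m_j(\hat x_j^*)>\eta k$. In these iterations $j\ge\eta k-1$, so concavity gives $\nu_j\ge\eta\nu_k/2$ for large $k$. For optimal $x$, the LIL then gives $z_{m_j(x)}(x;\hat g_j^*)=O(\sqrt{\ell_k/\nu_k})\to0$. Since $\eta$ is arbitrary, $\sum_{j<k}|p_j(x)-1/2|=o(k)$.

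It follows that $k^{-1}\sum_{j<k}q_j(x)\to\kappa/r$ for optimal $x$. Lemma 1(iii) gives $rm_k(x)\sim\kappa k$. Lemma 2(i) and the LIL at each optimal solution give the stated upper bound on the error. The LIL at the noisiest optimal solution shows that it is attained.

(ii) Fix $B>0$ and let $M=B\nu_k$. For $j\ge k/2$ we have $\nu_j\ge\nu_k/2$. Thus $z_m(x;c)^2\le2rB(g^*+\epsilon-\underline M)^2$ when $m\le M$ and $c\le g^*+\epsilon$. Lemma 3 applies with a constant $a=a(B)>0$, and Chernoff's bound gives
$$P_k(\epsilon)\le Ce^{-bB\nu_k}+N2^{B\nu_k+1}e^{-ak/(4N)},$$
where $b$ does not depend on $B$. Use $\nu_k=o(k)$ and let $B\to\infty$. □

**Remark 2.** Given any nonnegative $b_k=o(k)$, the least concave majorant of $1+\sqrt k+b_k$ satisfies (14). For light-tailed outputs it yields $P_k(\epsilon)=O(e^{-b_k})$.

A standard change of measure (Lai and Robbins 1985) shows that an exponential rate on all normal problems is incompatible with spending $o(k)$ effort on inferior solutions. Suppose that, on a normal problem with positive variances, a consistent procedure takes $o(k)$ expected observations at an inferior $x$. Raise $g(x)$ to $g^*+3\epsilon$. The Kullback–Leibler divergence between the two experiments is $o(k)$. The event $\{\hat g_k^*\le g^*+\epsilon\}$ has probability tending to 1 in the first problem. It therefore has probability at least $e^{-o(k)}$ in the second, where it is an error.

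## 6. Conclusions

We have replaced the convergence guarantee of the GPS algorithm by sharp rates. For light-tailed outputs and small $\epsilon$, the error probability has an explicit polynomial exponent. The sample-path error follows the LIL when the optimum is unique, and an integral test for noisy ties with slightly more than two moments. The variance floor controls both the exponent and the loss caused by ties.

Our results do not measure the benefit of the Gaussian process in the early stage, when most solutions are unvisited. They also assume exact sampling from $f_k$, so they do not cover the Markov chain sampler of Sun et al. (2014) with a fixed number of steps.

## Appendix A. Proof of Proposition 1

Let $\pi_0(y)=y^{-1/\rho}(\log y)^{(\rho-1)/(2\rho)}$. We first prove that
$$\Pr\{A(1)\ge y\}\le C\pi_0(y),\qquad y\ge e.\tag{15}$$
Let $H=A(2)-A(1)$. For $z\ge1$, let $U(z)$ be the Lebesgue measure of $\{t\in[1,2]:Z(t)>z\}$. Split $[1,2]$ into $\lceil z^2\rceil$ equal intervals and use the reflection principle on each. This gives
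$$\Pr\Big\{\max_{[1,2]}Z>z\Big\}\le Cze^{-z^2/2}.\tag{16}$$
For $1\le t\le t'\le2$, the correlation of $Z(t)$ and $Z(t')$ is $\sqrt{t/t'}$. Bounding the tail of their sum gives
$$\Pr\{Z(t)>z,\ Z(t')>z\}\le z^{-1}e^{-z^2/2}e^{-bz^2(t'-t)}.$$
Fix an integer $p>1/\rho$. Write $\mathrm E[U(z)^p]$ as an integral over $p$ ordered times, and apply the last bound to the earliest and latest of them. We obtain $\mathrm E[U(z)^p]\le Cz^{1-2p}e^{-z^2/2}$.

For large $y$, let $a$ be the larger root of $e^{\rho a^2/2}=ay$. On $\{\max_{[1,2]}Z\le a\}$,
$$H\le H':=C+C\int_1^az^2e^{\rho z^2/2}U(z)\,dz.$$
Minkowski's inequality gives
$$\|H'\|_p\le C+C\int_1^az^{1/p}e^{(\rho-1/p)z^2/2}\,dz\le Ca^{1/p-1}e^{(\rho-1/p)a^2/2}.$$
By Markov's inequality and (16), $\Pr\{H\ge y\}\le Cae^{-a^2/2}\le C\pi_0(y)$. By scaling, $A(1)=\sum_{i\ge1}2^{-i}H_i$, where each $H_i$ is distributed as $H$. Thus $\Pr\{A(1)\ge y\}\le\sum_{i\ge1}\Pr\{H\ge2^{i/2}y/3\}$, and (15) follows.

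To prove the proposition, we may assume by scaling that $K=2$, and we may take $L$ large. Put $h=\sqrt{L/2}$ and $\tau_i=A^{-1}(i)$ for $i=1,2$. Define $z_0$ by $\psi(\sqrt\rho z_0)=\sqrt L$, so that $z_0^2\asymp\log L$. Let $\tau'$ be the first $t\ge\tau_1$ with $Z(t)\ge z_0$.

If $\tau'>\tau_2$, then $1=A(\tau_2)-A(\tau_1)\le\sqrt L\,\tau_2$. By time inversion, this case contributes at most
$$\Pr\Big\{\sup_{t\ge L^{-1/2}}W(t)/t>h\Big\}=2\bar\Phi(hL^{-1/4})=o(\pi(L)).$$
If $\tau'\le\tau_2$, then $W$ must cross the line $ht$ after $\tau'$. By the strong Markov property, the conditional probability of such a crossing is
$$e^{-2h(h\tau'-W(\tau'))}\le e^{-2hz_0\sqrt{\tau_1}}.$$
Let $y=4h^2z_0^2\asymp L\log L$. Scaling and (15) give
$$\mathrm E\big[e^{-\sqrt{y\tau_1}}\big]=\int_0^\infty e^{-u}\Pr\{A(1)\ge y/u^2\}\,du\le C\pi_0(y)\int_0^{y^{1/4}}u^{2/\rho}e^{-u}\,du+e^{-y^{1/4}}.$$
The right-hand side is at most $C\pi(L)$. □

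## Appendix B. Proof of Proposition 2

We use Kolmogorov's test (Itô and McKean 1965): if $\varphi$ is positive, continuous, and nondecreasing and $\int^\infty\varphi e^{-\varphi^2/2}\,dt/t=\infty$, then w.p.1 $Z(t)\ge\varphi(t)$ for arbitrarily large $t$. Our $\varphi$ satisfies $\varphi e^{-\varphi^2/2}\asymp\pi(L(t^2))$, so the test applies. Since $Z$ also returns to zero, $Z(t)=\varphi(t)$ for arbitrarily large $t$.

Let $T$ be a sufficiently large stopping time with $Z(T)=\varphi(T)=\varphi$. Consider the event that
$$\max_{0\le u\le T/\varphi^2}|W(T+u)-W(T)|\le\sqrt T/\varphi\qquad\text{and}\qquad W(\lceil T\varphi^2\rceil)\ge\varphi\sqrt T.$$
Given the past, the first requirement has a fixed positive probability. The second then needs an increment of at most $3\varphi\sqrt T$ over a time of at least $T\varphi^2/2$. Thus the conditional probability of the event is bounded below by a positive constant.

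On this event, $Z\ge\varphi-2/\varphi$ throughout $[T,T+T/\varphi^2]$. Hence
$$A(2T)-A(T)\ge b\,(T/\varphi^2)\,\varphi e^{\rho\varphi^2/2}=b\,T\varphi^2L(T^2),$$
and $T$ satisfies (8). Repeat the trial at the first time after $\lceil T\varphi^2\rceil$ at which $Z(t)=\varphi(t)$. By the conditional Borel–Cantelli lemma, infinitely many trials succeed w.p.1. Take $t_n$ to be their starting times. □

## References

Bian J, Jun K-S (2022) Maillard sampling: Boltzmann exploration done optimally. *Proc. 25th Internat. Conf. Artificial Intelligence and Statistics*.

Chia YL, Glynn PW (2013) Limit theorems for simulation-based optimization via random search. *ACM Trans. Modeling Comput. Simulation* 23(3):Article 16.

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York).

Fan L, Glynn PW (2022) The typical behavior of bandit algorithms. arXiv:2210.05660.

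Fan L, Glynn PW (2025) The fragility of optimized bandit algorithms. *Oper. Res.*; arXiv:2109.13595.

Halder B, Pan S, Khamaru K (2025) Stable Thompson sampling: Valid inference via variance inflation. Preprint.

Han Q (2026) Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Honda J, Takemura A (2011) An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learn.* 85:361–391.

Itô K, McKean HP (1965) *Diffusion Processes and Their Sample Paths* (Springer, Berlin).

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1):4–22.

Major P (1976) The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* 35:213–220.

Panda S, Agrawal S (2026) Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

Sun L, Hong LJ, Hu Z (2014) Balancing exploitation and exploration in discrete optimization via simulation through a Gaussian process-based search. *Oper. Res.* 62(6):1416–1438.

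Sun W, Hu Z, Hong LJ (2018) Gaussian mixture model-based random search for continuous optimization via simulation. *Proc. 2018 Winter Simulation Conf.* (IEEE, Piscataway, NJ).

Wang X, Hong LJ, Jiang Z, Shen H (2025) Gaussian process-based random search for continuous optimization via simulation. *Oper. Res.* 73(1):385–407.

Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.
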